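# A Note on Weighted α-Divergences of Positive Measures

Claude

*Autonomous unpublished manuscript*

Liang (2016), extending Amari (2009), proved that a weighted *f*-divergence of positive measures on a finite set, with *f* a standard convex function, can be a Bregman divergence only if it is a weighted α-divergence. We give a short proof. Two derivatives of the three-point identity, both in the same variable, yield a first-order linear equation for $f'$. No decomposition of the Bregman generator and no theorem on functional equations is needed. We also give a simpler counterexample to Amari's conjecture on information monotonicity, for positive measures on two or more points.

## 1 Introduction

The *f*-divergences (Csiszár, 1963) and the Bregman divergences (Bregman, 1967) are two of the main ways of comparing measures in statistics and learning. Amari (2009) showed that on positive measures, when each coordinate may be reparameterized, the two classes meet in the α-divergences, up to normalization. (See also Amari, 2016, and Nielsen, 2025; for probability distributions, see Jiao, Courtade, No, Venkat, & Weissman, 2014.) Liang (2016) extended the uniqueness statement to weighted *f*-divergences and also refuted, on positive measures, the following conjecture of Amari (2009):

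**Conjecture.** Every information monotone divergence is a function of some *f*-divergence.

This note reproves both of Liang's results. First, in section 3, we observe that the $\chi^2$-divergence multiplied by the total mass is already a counterexample on positive measures.

Second, in section 4, we prove the uniqueness theorem, which is our main purpose. We keep the starting idea of Amari and Liang: in each coordinate, the term of a Bregman divergence that couples its two arguments is a product. Their proofs turn this into a functional equation in two variables, which is then solved. We use it instead to see that $f'(u)$ and $uf''(u)-1$ are multiples of one function, and hence proportional. That determines $f$.

The tools are classical. The three-point identity appears in Chen and Teboulle (1993), and differentiating an identity to obtain a differential equation is a standard method (Aczél, 1966). The contribution is the shorter argument, which relies on none of the cited results.

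## 2 The Divergences and the Properties We Use

**2.1 Divergence.** Let $\mathcal M=(0,\infty)^n$ be the space of positive measures on $n$ points, and write $\mathbf 1=(1,\dots,1)$. A divergence is a function $D[\mathbf p:\mathbf q]\ge 0$ that vanishes exactly when $\mathbf p=\mathbf q$, and for which $D[\mathbf p+\mathbf h:\mathbf p]$ agrees to second order with a positive-definite quadratic form in $\mathbf h$.

**2.2 *f*-Divergence.** A convex function $f\in C^2(0,\infty)$ with $f(1)=f'(1)=0$ defines the *f*-divergence

$$D_f[\mathbf p:\mathbf q]=\sum_{i=1}^n p_i\,f\!\left(\frac{q_i}{p_i}\right).$$

Such an $f$ is a *standard convex function* if it is strictly convex and $f''(1)=1$.

Liang (2016) imposes regularity on $[0,\infty)$. We assume nothing at $0$, which only weakens the hypotheses. If $f$ is continuous at $0$, its value there is determined by its values on $(0,\infty)$.

**2.3 α-Divergence.** For real $\alpha$, the α-divergence (Amari, 1985) is the *f*-divergence generated by

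$$f_\alpha(u)=\begin{cases}\dfrac{4}{1-\alpha^2}\bigl(1-u^{(1+\alpha)/2}\bigr)+\dfrac{2}{1-\alpha}(u-1),&\alpha\ne\pm1,\\[2mm] u\log u-(u-1),&\alpha=1,\\ -\log u+(u-1),&\alpha=-1.\end{cases}$$

Equivalently, $f_\alpha(1)=0$ and

$$f_\alpha'(u)=\frac{u^c-1}{c},\qquad \alpha=2c+1, \tag{2.1}$$

where the quotient means $\log u$ when $c=0$.

**2.4 Bregman Divergence in $\mathcal M$.** Let $k(\mathbf r)=(k_1(r_1),\dots,k_n(r_n))$, where each $k_i$ is a strictly monotone $C^1$ function on $(0,\infty)$. A differentiable, strictly convex function $\Phi$ on $k(\mathcal M)$ defines the Bregman divergence

$$D[\mathbf r:\mathbf s]=\Phi(k(\mathbf r))-\Phi(k(\mathbf s))-\eta(\mathbf s)\cdot\bigl(k(\mathbf r)-k(\mathbf s)\bigr),\qquad \eta=(\nabla\Phi)\circ k.$$

The generator $\Phi$ is not assumed to be a sum of functions of one variable.

We use the three-point identity

$$D[\mathbf r:\mathbf s]-D[\mathbf r:\mathbf 1]-D[\mathbf 1:\mathbf s]=\bigl(k(\mathbf r)-k(\mathbf 1)\bigr)\cdot\bigl(\eta(\mathbf 1)-\eta(\mathbf s)\bigr). \tag{2.2}$$

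To check it, substitute the definition on the left. The values of $\Phi$ cancel, and the terms containing $\eta$ add up to the right side.

## 3 On Amari's Conjecture

Given a partition of the $n$ points into blocks, let $\overline{\mathbf p}$ be the vector of block sums of $\mathbf p$. A divergence is *information monotone* if

$$D[\mathbf p:\mathbf q]\ge D[\overline{\mathbf p}:\overline{\mathbf q}]$$

for every partition, with equality exactly when $q_i/p_i$ is constant on each block.

**Proposition 1.** *For every $n\ge2$,*

$$D[\mathbf p:\mathbf q]=\Bigl(\sum_i p_i\Bigr)\sum_i\frac{(q_i-p_i)^2}{p_i}$$

*is an information monotone divergence that is not a function of any f-divergence on $\mathcal M$.*

**Proof.** The second factor is the $\chi^2$-divergence and the first is positive and continuous, so $D$ is a divergence. Passing to block sums leaves the first factor unchanged. By the Cauchy–Schwarz inequality on each block, the second factor does not increase, and it is unchanged exactly when $q_i/p_i$ is constant on each block.

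Now take $\mathbf p=(1,t,\dots,t)$ and $\mathbf q=(2,t,\dots,t)$. Every *f*-divergence has the value $f(2)$ for all $t>0$, whereas $D[\mathbf p:\mathbf q]=1+(n-1)t$ varies with $t$. ∎

**Remark 1.** Proposition 1, like Liang's argument, concerns $\mathcal M$ and varies the total mass. It gives no counterexample on probability distributions, where $D$ equals $\chi^2$. For that setting, see Jiao et al. (2014), who credit an earlier observation to Polyanskiy and Verdú (2010). The freedom to insert a function of the total mass is familiar from Campbell's (1986) invariant metrics on $\mathcal M$.

**Remark 2.** Liang's own example can also be checked briefly, using the scaling from that paper. It is $D=D_g+D_h^2$, where $h(u)=\frac12(u-1)^2$ and $g(u)=h(u)+(u-1)^4$. Suppose $D=\kappa(D_f)$ on $\mathcal M$. Taking $\mathbf q=2\mathbf p$ and $\mathbf q=3\mathbf p$, with $\mathbf p$ of total mass $x$, gives

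$$\kappa(xf(2))=\tfrac32x+\tfrac14x^2,\qquad \kappa(xf(3))=18x+4x^2\qquad(x>0).$$

The right sides are not constant and $f\ge0$, so $f(2),f(3)>0$. Replace $x$ by $\lambda x$ in the first equation, where $\lambda=f(3)/f(2)$. Comparing coefficients with the second gives both $\lambda=12$ and $\lambda^2=16$, a contradiction.

## 4 Weighted *f*-Divergences That Are Bregman Divergences

**Definition 1** (Liang, 2016). *For a standard convex function $f$ and weights $\mu_1,\dots,\mu_n>0$, the weighted f-divergence in $\mathcal M$ is*

$$D_f^w[\mathbf r:\mathbf s]=\sum_{i=1}^n\mu_i\,r_i\,f\!\left(\frac{s_i}{r_i}\right).$$

*It is a weighted α-divergence when $f=f_\alpha$.*

**Theorem 1** (Liang, 2016; Amari, 2009, for unit weights). *Let $n\ge1$ and let $f$ be a standard convex function. If $D_f^w$ is a Bregman divergence in $\mathcal M$, then $f=f_\alpha$ for some real $\alpha$.*

**Proof.** For $u,v>0$, put $\mathbf r=(1/u,1,\dots,1)$ and $\mathbf s=(v,1,\dots,1)$ in equation 2.2. Only the first coordinate of $k(\mathbf r)-k(\mathbf 1)$ can be nonzero, so

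$$\frac{f(uv)}{u}-\frac{f(u)}{u}-f(v)=K(u)L(v), \tag{4.1}$$

where $K(u)=k_1(1/u)-k_1(1)$ and $L(v)=(\eta_1(\mathbf 1)-\eta_1(\mathbf s))/\mu_1$.

Since $K(2)\neq0$, the case $u=2$ shows that $L$ is twice differentiable. Differentiate equation 4.1 once and twice in $v$, at $v=1$:

$$f'(u)=K(u)L'(1),\qquad uf''(u)-1=K(u)L''(1).$$

Here $L'(1)\ne0$, because $f'$ is not identically zero. Hence, with $c=L''(1)/L'(1)$,

$$uf''(u)-1=c\,f'(u). \tag{4.2}$$

This says that $(u^{-c}f'(u))'=u^{-c-1}$. Integrating from $1$, where $f'$ vanishes, gives $f'(u)=(u^c-1)/c$, read as $\log u$ if $c=0$. Since $f(1)=0$, equation 2.1 shows that $f=f_{2c+1}$. ∎

**Remark 3.** The proof in Liang (2016) has three stages:

1. A lemma shows that $\Phi$ splits into functions of one variable.
2. A mixed second derivative gives an equation of the form $f''(xy)=a(x)b(y)$.
3. This is reduced to Cauchy's multiplicative equation, whose continuous solutions are quoted and then integrated.

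Varying a single coordinate removes the first stage, and would do so in Liang's proof as well. The further saving comes from taking both derivatives in $v$. The unknown function $K(u)$ then appears unchanged in both equations and is eliminated by division, so no functional equation is left to solve.

The proof also uses fewer hypotheses. It needs only equation 2.2 and $K(2)\ne0$, with no convexity of $\Phi$ and no regularity of $k$ or $\eta$. Liang's lemma assumes $\Phi\in C^2$ and divides by $k_i'$.

**Remark 4.** With one more step, the proof applies to an arbitrary map $k$ from $\mathcal M$ into the domain of $\Phi$ in $\mathbb R^n$, even one that mixes the coordinates. This is not needed for theorem 1.

Write $R(u,v)$ for the left side of equation 4.1, and fix $u_1,u_2,v_1,v_2>0$. Evaluate equation 2.2 with $\mathbf r$ obtained from $\mathbf 1$ by changing entry $i$ to $1/u_a$, and $\mathbf s$ obtained by changing entry $j$ to $v_b$. The left sides form a $2n\times2n$ matrix with entries $\delta_{ij}\mu_iR(u_a,v_b)$. Its rank is $n$ times that of the $2\times2$ matrix $(R(u_a,v_b))$. The right sides are inner products in $\mathbb R^n$, so this rank is at most $n$. Thus every such $2\times2$ matrix is singular.

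Since $\partial_vR(2,1)=f'(2)\neq0$, there is a $v_0$ with $R(2,v_0)\ne0$. Equation 4.1 therefore holds with $K(u)=R(u,v_0)/R(2,v_0)$ and $L(v)=R(2,v)$, and the rest of the proof is unchanged.

## 5 Conclusion

For a standard convex function $f$, the Bregman property of a weighted *f*-divergence on positive measures forces the linear equation $uf''=1+cf'$. Its normalized solutions are the generators of the α-divergences. This proves Liang's theorem for every $n$ and all positive weights, with Amari's uniqueness statement as the case of unit weights. For $n\ge2$, a factor of total mass is enough to refute Amari's conjecture on positive measures.
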